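# A Sharp Threshold for Identifying Label-Flipping Clients under Differential Privacy in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract** Federated defenses try to single out poisoned clients from messages that have been noised for privacy. We determine how well any protocol can do this in the Gaussian model of label flipping. Each of $N$ clients holds $m$ records from $\mathcal N(\pm\theta,I_d)$, where $\theta$ is unknown and $\Delta\le\|\theta\|\le2\Delta$. Poisoned clients have the negative sign, make up at most a fixed fraction below one half, and follow the protocol. The transcript must satisfy record-level $\rho$-concentrated differential privacy. Put $s=m\Delta^2$ and $\nu=d/(2m\rho)$. Over all interactive protocols, the minimax expected fraction of misidentified clients is $e^{-(1+o(1))\mathcal E}$, where
$$\mathcal E=\left(1-\frac{\nu^2}{(1+\nu)(1+\nu+Ns/d)}\right)\frac{s^2}{2(s+d/N)},$$
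provided that $m,\mathcal E\to\infty$, $\mathcal E=o(N)$ and $\mathcal E+\ln(Nm)=o(\min\{d,m\rho\})$. A polynomial-time protocol with three rounds attains this exponent. The converse rests on a transport inequality for two-party protocols. Under analogous conditions we determine the one-round exponent within a factor of 10, together with a noise dimension that attains it.

**Keywords** federated learning, differential privacy, poisoning, client identification, error exponent, noise dimension

## 1 Introduction

In federated learning [1], a server trains a model on records that stay with the clients. Two safeguards are commonly added. Clients randomize their messages to obtain differential privacy (DP) [2], and the server compares the messages in order to exclude poisoned clients [3, 4].

The first safeguard obstructs the second, because the noise hides the differences that the server looks for. The AByzDPFL scheme [5] takes this as its central problem. It perturbs only a privately chosen set of coordinates and clusters the uploads after a spectral embedding. Its premise is that a lower noise dimension makes the two kinds of client easier to separate. Its analysis covers privacy and convergence, and leaves two questions open. (1) How different must benign and poisoned clients be before some private protocol can separate them? (2) How much can be gained by choosing the noise dimension well?

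We study both questions in the Gaussian model of label flipping, with poisoned clients that follow the protocol and a separation known within a factor of two. Without privacy, Ndaoud [6] showed that the optimal error exponent is $s^2/(2(s+d/N))$. We find the exact factor by which privacy reduces it. The contributions are as follows.

(1) **The exact exponent.** Under the growth conditions in the abstract, the optimal exponent over protocols with any number of rounds is $\mathcal E$ (Theorem 4). The expected number of misidentified clients therefore has a sharp threshold at $\mathcal E=\ln N$.

(2) **An optimal protocol.** Each client publishes one noisy vector. It then evaluates the other clients' noisy vectors on its own raw records. These later answers are low-dimensional and need almost no noise (Theorem 2).

(3) **A two-party inequality.** We give a non-asymptotic lower bound on the error of any interactive test for the sign of a Gaussian correlation, in terms of the information that the test reveals (Lemma 3).

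(4) **The role of the noise dimension.** Under analogous growth conditions, the best one-round exponent is within a factor of 10 of $\min\{\mathcal E,\ s/(2(1+\nu))\}$. A shared random subspace of dimension $\min\{d,\,2m\rho\sqrt{1+Ns/d}\}$ achieves this, so no client-side selection rule gains more than a constant in one round (Theorem 5). Interaction can gain a polynomial factor.

Section 2 reviews earlier work and Section 3 collects tools. Section 4 states the problem, Section 5 gives the protocol, and Section 6 contains the proofs. Section 7 compares the thresholds and Section 8 concludes.

## 2 Related work

**Private federated estimation.** Minimax rates for estimation with an untrusted server have been derived by bounding the Fisher information of the transcript [7, 8, 9]. Our Lemma 4 adapts that method. Estimation bounds do not settle identification, which is often possible long before $\theta$ can be estimated.

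**Identifying and clustering clients.** Krum [3], FLAME [4] and AByzDPFL [5] work with the geometry of the uploads. Clustered federated learning [10] and feedback-based defenses [11] ask clients to evaluate broadcast models locally, an idea that we also use. Refining a crude labelling by a leave-one-out test is standard in community detection [12]. The closest statistical result is the non-private theorem of [6], whose exponent is the limit $\nu\to0$ of ours.

**Joint limits of privacy and robustness.** The works [13, 14, 15, 16] bound estimation or training error under both constraints. We know of no earlier minimax rate, or sharp constant, for identifying the poisoned clients under record-level privacy.

Our converse reduces to a two-party problem, where the link between privacy and information cost goes back to McGregor et al. [17]. Chakrabarti and Regev [18] proved a correlation inequality for large rectangles, without sharp constants. Hadar, Liu, Polyanskiy and Shayevitz [19] bounded the divergence between correlated and independent transcripts by $r^2$ times the information exchanged, where $r$ is the correlation. A divergence bound alone loses a constant factor in the error exponent. Lemma 3 avoids this loss and also captures the dependence on $d$. Its pointwise step is related to the improved reverse hypercontractivity of Nakamura and Tsuji [20]. Its use of triangular maps in opposite orders parallels the time reversal of Courtade, Fathi and Mikulincer [21].

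## 3 Preliminaries

### 3.1 Differential privacy

Two inputs are neighbors if one is obtained from the other by deleting one record of one client.

**Definition 1** ([2, 22]). Let $P,P'$ range over the output laws of a mechanism on neighboring inputs, in either order. The mechanism is $(\varepsilon,\delta)$-DP if $P(O)\le e^\varepsilon P'(O)+\delta$ for all events $O$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if the Rényi divergences satisfy $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$.

In particular, $\rho$-zCDP implies $\mathrm{KL}(P\|P')\le\rho$.

**Lemma 1** ([22]). Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $C$ is $C^2/(2\sigma^2)$-zCDP. The parameters add under adaptive composition.

### 3.2 Entropy inequalities

Write $h$ for differential entropy and $h_0=\frac12\ln(2\pi e)$.

**Lemma 2.**

(a) (Gibbs variational principle.) $\ln\mathbb E_Pe^F\ge\mathbb E_QF-\mathrm{KL}(Q\|P)$. Taking $F$ linear gives $\|\mathbb E_QZ\|^2\le2\omega\,\mathrm{KL}(Q\|\mathcal N(0,\omega I))$.

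(b) (Stam [23].) A smooth density $\mu$ on $\mathbb R^d$ with finite second moment satisfies $h(\mu)\ge dh_0-\frac d2\ln\big(\frac1d\mathbb E_\mu\|\nabla\ln\mu\|^2\big)$.

### 3.3 Gaussian facts

For $u>0$, each of the events $|\mathcal N(0,1)|>\sqrt{2u}$ and $|\chi^2_k-k|>2\sqrt{ku}+2u$ has probability at most $2e^{-u}$ [24].

Standard Gaussian vectors $g,g'$ are *$t$-correlated* if they are jointly Gaussian and $\mathbb E\,gg'^\top=tI$. Let $T=\sum_qT^{(q)}$ and $T'=\sum_qT'^{(q)}$ be the Hermite expansions, by degree, of two square-integrable maps $\mathbb R^d\to\mathbb R^d$. Mehler's formula states that
$$\mathbb E\langle T(g),T'(g')\rangle=\sum_{q\ge0}t^q\,\mathbb E\langle T^{(q)}(g),T'^{(q)}(g)\rangle.\tag{1}$$
Here $T^{(0)}=\mathbb E\,T(g)$, and $T^{(1)}(g)=Ag$ with $A=\mathbb E\,T(g)g^\top$.

## 4 Problem description

### 4.1 System model

Client $i\in[N]$ has a type $z_i\in\{\pm1\}$ and records $x_{i1},\dots,x_{im}\sim\mathcal N(z_i\theta,I_d)$. All records are independent. Type $-1$ means poisoned.

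This models label flipping. If a balanced label $l\in\{\pm1\}$ has feature vector $u\sim\mathcal N(l\theta,I_d)$, then $x=lu$ has law $\mathcal N(\theta,I_d)$, and flipping $l$ negates $x$. Up to a constant factor, $x$ is the logistic-loss gradient at the origin.

A protocol has any finite number of rounds. A client's message may depend on its records, its private coins and all earlier messages. The transcript $\Pi$ contains all messages, the server's coins and the output $\hat z$. We assume that messages have densities with respect to fixed $\sigma$-finite measures. Grouping these densities by speaker gives the usual factorization
$$p(\pi\mid D_1,\dots,D_N)=\prod_if_i(\pi,D_i),\tag{2}$$
where $D_i$ is the dataset of client $i$. In a *one-round* protocol, the server publishes random coins and each client sends one message without seeing the others.

**Table 1** Symbols

| Symbol | Meaning |
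|---|---|
| $N,\ m,\ d$ | Clients, records per client, dimension |
| $\rho,\ \beta$ | Privacy budget, largest poisoned fraction |
| $s=m\Delta^2$ | Signal strength of one client |
| $\nu=d/(2m\rho)$ | Ratio of privacy variance to sampling variance in dimension $d$ |
| $a=Ns/d$ | Pooled signal strength per coordinate |

### 4.2 Threat model

The server is untrusted, so $\Pi$ must be $\rho$-zCDP on all inputs. Fix $\beta\in(0,1/2)$. An adversary chooses $\theta$ with $\Delta\le\|\theta\|\le2\Delta$ and a set of at most $\beta N$ poisoned clients. The protocol knows $\Delta$.

Poisoned clients run the protocol on their poisoned data. Some such restriction is necessary, since a client free to deviate could negate its records and appear benign. Our lower bounds also hold against any stronger adversary.

### 4.3 Design goals

We seek the minimax Hamming risk
$$\mathcal R=\inf_{\text{protocols}}\ \sup_{\theta,z}\ \frac1N\,\mathbb E\,\#\{i:\hat z_i\ne z_i\},$$
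and its analogue $\mathcal R^\circ$ for one-round protocols. Define
$$c_0=\frac1{1+\nu},\qquad c_0'=\frac{1+a}{1+a+\nu},\qquad\kappa=c_0+c_0'-c_0c_0',\qquad\mathcal E=\frac{\kappa s^2}{2(s+d/N)}.$$
This is the exponent in the abstract. Since $\kappa=c_0'\big(1+\frac{c_0\nu}{1+a}\big)$,
$$c_0'\le\kappa\le c_0'\Big(1+\frac1{1+a}\Big),\qquad\frac{\bar{\mathcal E}}2\le\mathcal E\le\bar{\mathcal E},\qquad\bar{\mathcal E}:=\frac{s^2}{s+d(1+\nu)/N}.\tag{3}$$
The factor $\kappa$ increases in $c_0$ and $c_0'$, and multiplying both by $t\ge1$ multiplies $\kappa$ by at most $t$. Hence relative changes of size $\eta$ in $s$, $\nu$ or $N$ change $\mathcal E$ by a factor $1+O(\eta)$.

## 5 Proposed method

The protocol spends almost all of its budget on one full-dimensional release. It uses the remainder for a few low-dimensional queries.

### 5.1 Private release

For a public matrix $Q$ with $d$ columns, let
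$$\mathrm{Rel}_i(Q,C,\rho')=\frac1{\sqrt m}\sum_l\mathrm{clip}_C(Qx_{il})+\mathcal N\Big(0,\frac{C^2}{2m\rho'}I\Big),$$
where $\mathrm{clip}_C$ projects onto the ball of radius $C$ and $m$ is a public constant. Fix $\eta\in(0,1/8)$ and write
$$\mathrm{Ask}_i(Q)=\mathrm{Rel}_i\big(Q,\ \eta\sqrt{2m\rho},\ \eta\rho\big).$$
Put $X_i=m^{-1/2}\sum_lx_{il}$. When nothing is clipped, $\mathrm{Ask}_i(Q)=QX_i+\mathcal N(0,\eta I)$.

### 5.2 Self-evaluation and peer evaluation

Without privacy one would test the sign of $\langle X_i,\bar X\rangle$, where $\bar X$ averages the other clients after correcting their signs. Let $y_i$ and $\bar y$ be noisy public versions of these two vectors. Client $i$ can evaluate $\langle X_i,\bar y\rangle$. Its peers can jointly evaluate $\langle y_i,\bar X\rangle$. We combine the two by the usual debiasing of a bilinear form:
$$c'\langle X_i,\bar y\rangle+c\langle y_i,\bar X\rangle-cc'\langle y_i,\bar y\rangle.\tag{4}$$
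The parameters are
$$\tilde\nu=\frac{1+\eta}{1-4\eta}\,\nu,\qquad n=N-\lceil\eta N\rceil-1,\qquad c'=\frac{s+d/n}{s+d(1+\tilde\nu)/n}.$$
In *peer mode* $c=1/(1+\tilde\nu)$, and in *self mode* $c=0$. Peer mode needs $N-1$ answers from each client. The analysis shows that these are affordable whenever they affect the exponent.

### 5.3 Overall algorithm

**Algorithm 1** Private client identification

1. *Round 1.* Each client sends $y_i=\mathrm{Rel}_i\big(I_d,\sqrt{(1+\eta)d},(1-4\eta)\rho\big)$.
2. *Round 2.* The server draws two disjoint uniformly random pilot groups $G_1,G_2$ of size $\lceil\eta N\rceil$. For each group $G$, let $v_G$ be the unit vector along $\sum_{j\in G}y_j$. Every $j\notin G$ sends $\mathrm{Ask}_j(v_G^\top)$. Call its sign $\tilde z_j^G$.
3. For each $i$, the server takes $G=G_1$ if $i\notin G_1$, and $G=G_2$ otherwise. It sets $H_i=[N]\setminus(G\cup\{i\})$ and $\bar y_i=\frac1n\sum_{j\in H_i}\tilde z^G_jy_j$.
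4. *Round 3.* Client $i$ sends $o_i=\mathrm{Ask}_i(\bar y_i^\top/\|\bar y_i\|)$. In peer mode each client $j$ also sends $(o_{ji})_{i\ne j}=\mathrm{Ask}_j(Q_j)$, where $Q_j$ has rows $y_i^\top/\sqrt{d(1+\tilde\nu)}$ for $i\ne j$.
5. The server outputs $\hat z_i=\operatorname{sign}S_i$, where
$$S_i=c'\|\bar y_i\|\,o_i+\frac{c\sqrt{d(1+\tilde\nu)}}n\sum_{j\in H_i}\tilde z_j^Go_{ji}-cc'\langle y_i,\bar y_i\rangle.$$

## 6 Theoretical analysis

### 6.1 Privacy analysis

**Theorem 1.** Algorithm 1 is $\rho$-zCDP on all inputs, whatever queries the server sends.

*Proof.* Deleting a record changes the sum in $\mathrm{Rel}_i$ by at most $C/\sqrt m$, so that release is $\rho'$-zCDP. Each client makes one release with budget $(1-4\eta)\rho$ and at most four with budget $\eta\rho$. Lemma 1 completes the proof. ∎

### 6.2 Error analysis

All limits are along sequences of parameters with $\beta$ fixed.

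**Assumption 1.** $N,m,\mathcal E\to\infty$ and $s/d\to0$.

**Assumption 2.** $\mathcal E=o(N)$, and $\ell:=\mathcal E+\ln(Nm)$ is $o(\min\{d,m\rho\})$.

Assumption 2 already implies $s/d\to0$. Indeed,
$$\frac1{\bar{\mathcal E}}=\frac1s+\frac d{Ns^2}+\frac{d^2}{2Nm\rho s^2},$$
so $\mathcal E=\Omega(\min\{d,m\rho\})$ whenever $s/d$ is bounded below.

**Theorem 2.** Let Assumptions 1 and 2 hold. Run Algorithm 1 in peer mode if $a=O(1)$, and in self mode if $a\to\infty$. Then, uniformly in $\theta$, $z$ and $i$,
$$\Pr(\hat z_i\ne z_i)\le\exp\big(-(1-O(\eta)-o(1))\,\mathcal E\big).$$

*Proof.* Fix $i$, and drop it from $H_i$ and $\bar y_i$. Put $\vartheta=\sqrt m\,\theta$ and $s'=\|\vartheta\|^2\in[s,4s]$. Call an event *likely* if it fails with probability $O(e^{-\mathcal E})$. Constants may depend on $\eta$ and $\beta$, except those written $O(\eta)$.

Steps 1–3 analyze the run without clipping. In that run $X_j=z_j\vartheta+g_j$ and $y_j=X_j+\sqrt{\tilde\nu}\,\xi_j$, where the $g_j,\xi_j$ are independent standard Gaussian vectors.

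If $W\sim\mathcal N(p\vartheta,\sigma^2I_d)$, then by Section 3.3 and $\mathcal E=o(d)$ it is likely that
$$\|W\|^2=(1+o(1))(p^2s'+\sigma^2d),\qquad|\langle W,\vartheta\rangle-ps'|\le\sigma\sqrt{2s'\mathcal E}.\tag{5}$$
By (3), $(1+\nu)\mathcal E/N\le s^2/d=o(s)$. So the last error term is $o(|p|s)$ whenever $\sigma^2=O(p^2(1+\nu)/N)$.

*Step 1: the pilot labels.* By Hoeffding's inequality for sampling without replacement and $\mathcal E=o(N)$, it is likely that both pilot groups have mean type at least $(1-2\beta)/2$. Apply (5) to the average of the $y_j$ over the pilot group $G$ used for client $i$. For $v=v_G$ this gives $\langle\vartheta,v\rangle=\Theta(\sqrt{\mathcal E})$, with positive sign.

Given $v$, the labels
$$\tilde z_j=\operatorname{sign}\big(z_j\langle\vartheta,v\rangle+\langle g_j,v\rangle+\mathcal N(0,\eta)\big),\qquad j\in H,$$
are independent, and each is wrong with probability $o(1)$. By Hoeffding's inequality, it is likely that only $o(n)$ of them are wrong.

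*Step 2: the reference average.* Let $\bar X=\frac1n\sum_{j\in H}\tilde z_jX_j$, and let $g_j^\perp$ be the part of $g_j$ orthogonal to $v$. Given $v$, the labels $\tilde z_j$ are independent of all $g_j^\perp$ and $\xi_j$ with $j\in H$. With an auxiliary $\zeta\sim\mathcal N(0,1)$, the vectors
$$g'=n^{-1/2}\sum_{j\in H}\tilde z_jg_j^\perp+\zeta v,\qquad\xi'=n^{-1/2}\sum_{j\in H}\tilde z_j\xi_j$$
are therefore independent standard Gaussians. We have
$$\bar X=\vartheta+g'/\sqrt n+e,\qquad\bar y=\bar X+\sqrt{\tilde\nu/n}\;\xi',$$
where
$$e=\Big(\frac1n\sum_{j\in H}\tilde z_jz_j-1\Big)\vartheta+\Big(\frac1n\sum_{j\in H}\tilde z_j\langle g_j,v\rangle-\frac\zeta{\sqrt n}\Big)v.$$
By Step 1 and Cauchy–Schwarz, it is likely that $\|e\|=o(\sqrt s)+O(1)$. This is $o(\sqrt s)$, since $s\ge\mathcal E\to\infty$. Consequently, for deterministic $p$ and $p'$, (5) applies to $p\bar X+p'\xi'/\sqrt n$ with $\sigma^2=(p^2+p'^2)/n$, up to a further $o(|p|s)$ in the inner product.

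*Step 3: the final test.* Put $\tilde\kappa=c+c'-cc'$. Expression (4) equals $\langle X_i,u\rangle+\langle\xi_i,w\rangle$, where
$$u=\tilde\kappa\bar X+c'(1-c)\sqrt{\tilde\nu/n}\,\xi',\qquad w=c\sqrt{\tilde\nu}\,\Big((1-c')\bar X-c'\sqrt{\tilde\nu/n}\,\xi'\Big).$$
These vectors do not depend on client $i$ or on the noise of round 3. Given all other randomness, $z_iS_i$ is thus Gaussian with mean $\langle\vartheta,u\rangle$ and variance
$$\|u\|^2+\|w\|^2+\eta c'^2\|\bar y\|^2+\eta c\,d/n.$$
Since $c'(1-c)\le\tilde\kappa$, it is likely that the mean is $(1+o(1))\tilde\kappa s'$. It is also likely that $\|u\|^2+\|w\|^2$ is at most $(1+o(1))s'/s$ times
$$\big(\tilde\kappa^2+c^2\tilde\nu(1-c')^2\big)\Big(s+\frac dn\Big)+c'^2\tilde\nu\big((1-c)^2+c^2\tilde\nu\big)\frac dn=\tilde\kappa\Big(s+\frac dn\Big).$$
The equality uses $c^2\tilde\nu=c(1-c)$, which holds in both modes, together with $c'\tilde\nu d/n=(1-c')(s+d/n)$ and $1-\tilde\kappa=(1-c)(1-c')$.

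Likewise $c'^2\|\bar y\|^2\le(1+o(1))(s'/s)\,c'(s+d/n)$. Since $c,c'\le\tilde\kappa$ and $s'\ge s$, the conditional error probability is at most
$$\exp\Big(-\frac{1-o(1)}{1+2\eta}\cdot\frac{\tilde\kappa s^2}{2(s+d/n)}\Big).$$
In peer mode $\tilde\kappa\ge(1-O(\eta)-o(1))\kappa$. In self mode the same holds by (3), because $a\to\infty$.

*Step 4: clipping.* It remains to show that, in the unclipped run, it is likely that no record exceeds a clipping level in any release entering $S_i$. Each bound below fails for a given record $x$ with probability $O(e^{-\ell})$, which allows a union bound over the $Nm$ records.

In round 1, $\|x\|\le\|\theta\|+\sqrt d+O(\sqrt\ell)=(1+o(1))\sqrt d$.

Each scalar query uses a unit vector that is independent of the queried client's records. By Steps 1 and 2, its inner product with $\vartheta$ is $O(\sqrt{\mathcal E})$. The value of the query on $x$ is therefore $O(\sqrt\ell)=o(\sqrt{m\rho})$.

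In peer mode, let $x$ belong to client $j$. Given $x$, the values $\langle x,y_k\rangle$ for $k\ne j$ are independent Gaussians with means $\pm\langle x,\vartheta\rangle$ and variance $(1+\tilde\nu)\|x\|^2$. Since $a=O(1)$, (3) gives
$$N\langle x,\vartheta\rangle^2=O(Ns^2+Ns\ell)=O\big(d(1+\nu)\ell\big).$$
Hence $\|Q_jx\|^2=O(N+\ell)$. Finally, $\mathcal E\le Ns^2/(d\nu)=2a^2m\rho/N$ and $\mathcal E\to\infty$, so $N=o(m\rho)$. Thus $\|Q_jx\|=o(\sqrt{m\rho})$. ∎

### 6.3 A two-party inequality

**Lemma 3.** Let $P_r$ be the law under which $X,Y\in\mathbb R^d$ are $r$-correlated standard Gaussian vectors and $\Pi$ has conditional density $f(\pi,x)f'(\pi,y)$. Suppose that $I=I(X,Y;\Pi)$, computed under $P_0$, is finite. Let $0<r<1$ and $0\le\gamma\le e^{-I/d}$, and put $K=\frac12dr^2(1-\gamma^2)$. Then every test $\varphi(\Pi)\in\{\pm1\}$ satisfies
$$P_r(\varphi=-1)+P_{-r}(\varphi=1)\ \ge\ \exp\Big(-\frac{1+r}{1-r}K-\frac{\sqrt{2K}}{1-r^2}\Big).$$

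The choice $\gamma=e^{-I/d}$ gives $K\le r^2I$.

*Proof.* Under $P_0$, the posterior of $(X,Y)$ given $\Pi=\pi$ is a product $\mu\otimes\mu'$. Almost surely, both factors have densities, finite entropies and finite second moments. We write $\mathbb E_0$ for expectation under $P_0$. Then $\mathbb E_0[h(\mu)+h(\mu')]=2dh_0-I$.

*Step 1: triangular maps.* Let $U$ be the increasing map that sends $\mathcal N(0,1)$, with density $\phi$, to a density $p$ on $\mathbb R$ with finite variance. Its derivative satisfies $\dot U=\phi/p(U)$ almost everywhere. Integration by parts and Jensen's inequality give
$$\mathbb E[gU(g)]=\int\phi\,dU\ge\mathbb E\,\dot U(g)\ge e^{\mathbb E\ln\dot U(g)}=e^{h(p)-h_0}.\tag{6}$$

Let $T$ send $\mathcal N(0,I_d)$ to $\mu$ by applying such maps to the successive conditional laws, in the coordinate order $1,\dots,d$. This is the Knothe–Rosenblatt map. Let $T'$ do the same for $\mu'$ in the order $d,\dots,1$. Then $A=\mathbb E\,T(g)g^\top$ is lower triangular and $A'=\mathbb E\,T'(g)g^\top$ is upper triangular.

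By (6), Jensen's inequality and the chain rule for entropy, the diagonal entries of $A$ are positive and $\prod_jA_{jj}\ge e^{h(\mu)-dh_0}$. The same holds for $A'$ and $\mu'$.

Let $b_q=\mathbb E\langle T^{(q)}(g),T'^{(q)}(g)\rangle$, as in (1). Because the two orders are opposite, $b_1=\operatorname{tr}(A^\top A')=\sum_jA_{jj}A'_{jj}$. The AM–GM inequality and Jensen's inequality now give
$$\mathbb E_0b_1\ge d\,\mathbb E_0\,e^{(h(\mu)+h(\mu')-2dh_0)/d}\ge d\gamma.\tag{7}$$

*Step 2: the other degrees.* Put $M=\frac12(\mathbb E_\mu\|X\|^2+\mathbb E_{\mu'}\|Y\|^2)$, so that $\mathbb E_0M=d$. Parseval's identity gives $\sum_q|b_q|\le M$. Hence
$$\sum_{q\ge2}|b_q|\le M-b_1.\tag{8}$$
The covariance matrices $\Sigma,\Sigma'$ of $\mu,\mu'$ dominate $AA^\top$ and $A'A'^\top$. Therefore
$$\mathbb E_0\big[\langle X,Y\rangle^2\mid\Pi\big]\ge b_0^2+\operatorname{tr}(\Sigma\Sigma')\ge b_0^2+\|A^\top A'\|_F^2\ge b_0^2+b_1^2/d.$$
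Since $\mathbb E_0\langle X,Y\rangle^2=d$, (7) yields
$$\mathbb E_0b_0^2\le d(1-\gamma^2).\tag{9}$$

*Step 3: coupling the posteriors.* The likelihood ratio of the transcript under $P_{\pm r}$, relative to $P_0$, is $L_\pm=\mathbb E_{\mu\otimes\mu'}e^{F_\pm}$, where
$$F_\pm(x,y)=-\frac d2\ln(1-r^2)+\frac{\pm2r\langle x,y\rangle-r^2(\|x\|^2+\|y\|^2)}{2(1-r^2)}.$$
Put $t=\gamma r$. Let $Q_\pm$ be the law of $(T(g),T'(g'))$ for $(\pm t)$-correlated $g,g'$. Its marginals are $\mu$ and $\mu'$. By data processing, $\mathrm{KL}(Q_\pm\|\mu\otimes\mu')\le-\frac d2\ln(1-t^2)$. By (1) and (8),
$$\pm\,\mathbb E_{Q_\pm}\langle X,Y\rangle\ge-|b_0|+tb_1-t^2(M-b_1).$$
Lemma 2(a) thus gives one lower bound for both signs:
$$\ln\min\{L_+,L_-\}\ge\frac d2\ln\frac{1-t^2}{1-r^2}+\frac{rtb_1-rt^2(M-b_1)-r^2M}{1-r^2}-\frac{r|b_0|}{1-r^2}.\tag{10}$$

*Step 4: averaging.* The first term of (10) is at least $\frac d2(r^2-t^2)=K$. By (7), the mean of the second term is at least
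$$-\frac{dr^2(1-\gamma^2)+dr^3\gamma^2(1-\gamma)}{1-r^2}\ge-\frac{2K}{1-r}.$$
By (9), $r\,\mathbb E_0|b_0|\le\sqrt{2K}$. The two error probabilities sum to at least $\mathbb E_0\min\{L_+,L_-\}$, and Jensen's inequality finishes the proof. ∎

### 6.4 A converse for all interactive protocols

We first turn privacy into a bound on Fisher information. Let $\tau=m^{-1/2}$, and represent the records as
$$x_{jl}=V_j/\sqrt m+e_{jl},\qquad V_j\sim\mathcal N\big(z_j\vartheta,(1-\tau)I_d\big),\qquad\vartheta=\sqrt m\,\theta.$$
Here $(e_{j1},\dots,e_{jm})$ is an independent centered Gaussian vector with covariance $\big(I_m-\frac{1-\tau}m\mathbf 1\mathbf 1^\top\big)\otimes I_d$. This gives the records their correct law. The inverse $\Omega$ of the $m\times m$ factor has diagonal entries
$$\omega=1+\frac{1-\tau}{\tau m}\le1+m^{-1/2}.$$
Given $V=v$, the records form a nondegenerate Gaussian location family. So $p(\pi\mid v)$ is smooth and positive in $v$ for almost every transcript.

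**Lemma 4.** For a $\rho$-zCDP protocol, let $\psi_j=\nabla_{v_j}\ln p(\Pi\mid v)$. For every $v$, given $V=v$,
$$\mathbb E\psi_j=0,\qquad\mathbb E\|\psi_j\|^2\le2\omega m\rho=\omega d/\nu,\qquad\mathbb E\langle\psi_j,\psi_k\rangle=0\quad(j\ne k).$$

*Proof.* Put $\zeta_{jl}=\sum_{l'}\Omega_{ll'}e_{jl'}$. The score of the records with respect to $v_j$ is $m^{-1/2}\sum_l\zeta_{jl}$, and $\psi_j$ is its conditional mean given $\Pi$. This proves the first claim.

The vector $\zeta_{jl}$ has law $\mathcal N(0,\omega I_d)$. It is uncorrelated with all records other than $x_{jl}$, and hence independent of them. Consequently
$$I(\zeta_{jl};\Pi)\le I(x_{jl};\Pi\mid\text{all other records})\le\rho.$$
The last step compares the transcript with its law when $x_{jl}$ is deleted. Lemma 2(a) gives
$$\mathbb E\big\|\mathbb E[\zeta_{jl}\mid\Pi]\big\|^2\le2\omega\rho,\tag{11}$$
and the triangle inequality in $L^2$ proves the second claim.

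By (2), the clients' datasets remain independent given $\Pi$. So $\langle\psi_j,\psi_k\rangle$ is the conditional mean of the inner product of two independent centered vectors. This proves the third claim. ∎

**Theorem 3.** Under Assumption 1, $\mathcal R\ge e^{-(1+o(1))\mathcal E}$.

*Proof.* Fix $\eta\in(0,1)$. Draw $\vartheta\sim\mathcal N(0,\lambda I_d)$ with $\lambda=(1+\eta)s/d$. Give the first $\lfloor\beta N\rfloor$ clients independent uniform types, and make the rest benign. The constraint $s\le\|\vartheta\|^2\le4s$ fails with probability $e^{-\Omega(d)}$.

*Reduction to two parties.* Fix $i\le\beta N$ and all types except $z_i$. Put
$$\sigma^2=\lambda+1-\tau,\qquad\sigma'^2=\lambda+\frac{1-\tau}{N-1},\qquad X=\frac{V_i}\sigma,\qquad Y=\frac1{\sigma'(N-1)}\sum_{j\ne i}z_jV_j.$$
Then $X$ and $Y$ are $(z_ir)$-correlated standard Gaussian vectors, with $r=\lambda/(\sigma\sigma')$. Note that $r^2\le\lambda/(1-\tau)\to0$.

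The residuals $z_jV_j-\sigma'Y$, for $j\ne i$, are independent of $(X,Y)$. Integrate (2) over these residuals and over the $e_{jl}$. The transcript then has a conditional density $f(\pi,x)f'(\pi,y)$ that does not depend on $z_i$.

*Bounding the information.* The score in $x$ is the conditional mean of $\sigma\psi_i$ given $(X,Y,\Pi)$. The score in $y$ is that of $\sigma'\sum_{j\ne i}z_j\psi_j$. By Lemma 4, for every $(x,y)$ these scores are centered and have second moments at most
$$J=\sigma^2\omega d/\nu\qquad\text{and}\qquad J'=\sigma'^2(N-1)\,\omega d/\nu.$$

Now take $X$ and $Y$ independent. The posterior $\mu$ of $X$ satisfies $\nabla\ln\mu(x)=-x+\nabla_x\ln f(\pi,x)$, so $\mathbb E_0\|\nabla\ln\mu(X)\|^2\le d+J$. Lemma 2(b) and Jensen's inequality give Efroimovich's bound [25],
$$I(X;\Pi)\le\tfrac d2\ln(1+J/d).\tag{12}$$
The same holds for $Y$ with $J'$. Both prior and posterior are products, so $I(X,Y;\Pi)=I(X;\Pi)+I(Y;\Pi)$. Lemma 3 therefore applies with
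$$\gamma^2=\Big(1-\frac J{d+J}\Big)\Big(1-\frac{J'}{d+J'}\Big).$$

*The exponent.* We have $J/(d+J)\le(1+o(1))c_0$ and $J'/(d+J')\le(1+\eta+o(1))c_0'$. Hence $1-\gamma^2\le(1+\eta+o(1))\kappa$. Also
$$dr^2\le\big((1+\eta)^2+o(1)\big)\frac{s^2}{s+d/N}.$$
So $K\le((1+\eta)^3+o(1))\mathcal E$. Averaging Lemma 3 over the other types and summing over $i$ gives
$$\mathcal R\ge\frac{\lfloor\beta N\rfloor}{2N}\exp\big(-((1+\eta)^3+o(1))\mathcal E\big)-e^{-\Omega(d)}.$$
The last term is negligible because $\mathcal E\le s=o(d)$. Let $\eta\to0$. ∎

**Theorem 4 (exact exponent).** Under Assumptions 1 and 2,
$$\mathcal R=e^{-(1+o(1))\mathcal E},$$
and three rounds suffice to attain this.

*Proof.* Theorem 3 gives the lower bound. Every subsequence has a further subsequence on which $a$ is bounded or tends to infinity. Apply Theorem 2 there and let $\eta\to0$. ∎

### 6.5 One-round protocols and the noise dimension

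Define
$$\mathcal E^\circ=\min\Big\{\mathcal E,\ \frac s{2(1+\nu)}\Big\},\qquad k^*=\min\big\{d,\ \lceil2m\rho\sqrt{1+a}\,\rceil\big\}.$$

**Theorem 5.** Suppose that Assumptions 1 and 2 hold with $\mathcal E^\circ$ in place of $\mathcal E$. Then
$$e^{-(1+o(1))\mathcal E^\circ}\le\mathcal R^\circ\le e^{-(1-o(1))\mathcal E^\circ/10}.$$
The upper bound is attained by Gaussian noise on a shared random subspace of dimension $k^*$.

*Proof. Lower bound.* Theorem 3 covers the term $\mathcal E$. For the other term, keep the prior and the vector $X$ from that proof, but take $Y=\vartheta/\sqrt\lambda$. Now $r^2=\lambda/\sigma^2$.

Let $\Pi'$ consist of the public coins, the message of client $i$ and the bit $\hat z_i$. Given the coins, that message depends on $(X,Y)$ only through $X$, and all other messages depend on it only through $Y$. So $\Pi'$ has the product form of Lemma 3. By (12),
$$I(X,Y;\Pi')\le\tfrac d2\ln(1+J/d)+\ln2.$$
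We may thus take $1-\gamma^2\le J/(d+J)+(2\ln2)/d$, which gives $K\le(1+\eta+o(1))\,s/(2(1+\nu))$. Conclude as in Theorem 3.

*Upper bound.* Let $k=k^*$. The server publishes a uniformly random $k\times d$ matrix $Q$ with orthonormal rows. Each client sends $\mathrm{Rel}_i(Q,\sqrt{(1+\eta)k},\rho)$.

We have $\mathcal E^\circ+\ln(Nm)=o(k)$. So, except with probability $O(e^{-\mathcal E^\circ})$, nothing is clipped and $\|Q\vartheta\|^2=(1+o(1))\|\vartheta\|^2k/d$. After rescaling, the unclipped messages have laws $\mathcal N(z_i\vartheta',I_k)$, where
$$(1-\eta-o(1))s_k\le\|\vartheta'\|^2\le(4+o(1))s_k,\qquad s_k=\frac s{d/k+\nu}=o(k).$$
The server now carries out the later steps of Algorithm 1 by itself on these vectors, with $\tilde\nu=c=0$, $c'=1$ and no added noise. Steps 1–3 of the proof of Theorem 2 give the exponent $(1-O(\eta)-o(1))\mathcal E_k$, where
$$\mathcal E_k=\frac{s_k^2}{2(s_k+k/N)}=\frac s{2(d/k+\nu)}\cdot\frac a{1+a+\nu k/d}.\tag{13}$$
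Those steps require $\mathcal E_k\to\infty$ and $\mathcal E_k=o(\min\{N,k\})$. It therefore suffices to check that $(1-o(1))\mathcal E^\circ/10\le\mathcal E_k\le\mathcal E^\circ$. The upper inequality follows from (13) and (3), since $\bar{\mathcal E}=sa/(1+a+\nu)$.

If $\nu\ge\sqrt{1+a}$, then
$$\mathcal E_k=(1+o(1))\frac s{2\nu}\cdot\frac a{(1+\sqrt{1+a})^2},\qquad\mathcal E^\circ\le\frac s{2\nu}\min\{2a,1\}.$$
The ratio of the two functions of $a$ is smallest at $a=1/2$, where it exceeds $1/10$.

If $\nu<\sqrt{1+a}$, then $k=d$ and $\mathcal E_k=\bar{\mathcal E}/(2(1+\nu))$. This is at least $\mathcal E/5$ when $a\le1$, and at least $s/(8(1+\nu))$ when $a\ge1$. Let $\eta\to0$. ∎

## 7 Comparison of thresholds

Say that identification is *exact* if the expected number of misidentified clients tends to zero.

**Corollary 1.** Let $N,m\to\infty$ with $\ln(Nm)=o(\min\{d,m\rho\})$. Let $\Delta_*$ solve $\mathcal E=\ln N$, and let $\Delta=t\Delta_*$ for a fixed $t>0$. Then $N\mathcal R\to0$ if $t>1$, and $N\mathcal R\to\infty$ if $t<1$.

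*Proof.* At $\Delta=t\Delta_*$, the exponent lies between $t^2\ln N$ and $t^6\ln N$. Apply Theorem 4. ∎

Table 2 evaluates $\Delta_*$ when the privacy noise dominates, that is, when $\nu\to\infty$. In that case
$$\mathcal E\sim\frac{sa}{2(\nu+a)}\cdot\frac{2+a}{1+a}.$$
The three rows correspond to $a\to0$, to $1\ll a\ll\nu$ and to $a\gg\nu$. The last column follows from Theorem 5.

**Table 2** Thresholds for exact identification, under the conditions of Corollary 1 and $d\gg m\rho$

| Regime | Sharp threshold $\Delta_*^2$ | Order of the one-round threshold |
|---|---|---|
| $N\ln N\ll m\rho$ | $d\sqrt{\dfrac{\ln N}{2Nm^3\rho}}$ | $d\sqrt{\dfrac{\ln N}{Nm^3\rho}}$ |
| $m\rho\ll N\ln N\ll\dfrac{d^2}{m\rho}$ | $d\sqrt{\dfrac{\ln N}{Nm^3\rho}}$ | $\dfrac{d\ln N}{m^2\rho}$ |
| $N\ln N\gg\dfrac{d^2}{m\rho}$ | $\dfrac{2\ln N}m$ | $\dfrac{d\ln N}{m^2\rho}$ |

**Few clients.** Here the premise of [5] is right. By (13), lowering the noise dimension from $d$ to $k^*\sim2m\rho$ multiplies the exponent by about $\nu/4$. A random subspace achieves this. Algorithm 1 gains a further factor of 8 in the exponent, and no protocol gains more.

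**More clients.** In the second row, every one-round protocol needs a squared separation larger than the optimum by a factor of order $\sqrt{N\ln N/(m\rho)}$. This holds however the clients select, compress or perturb their coordinates, and however the server clusters the results.

**Very many clients.** In the third row, $\Delta_*$ equals the non-private threshold to first order. Every one-round protocol still loses a factor of order $d/(m\rho)$ in squared separation.

## 8 Conclusion

In the Gaussian model of label flipping, under Assumptions 1 and 2, record-level zCDP multiplies the optimal identification exponent by exactly $\kappa$. With few clients, a well-chosen noise dimension comes within a constant factor of this limit. With many clients and dominant privacy noise, the clients must also evaluate one another's messages.

Three questions remain open. We have not determined the exact constant for one-round protocols. Our converse concerns the expected number of errors, and does not show that some error occurs with probability tending to one. Finally, the lower bounds apply to any poisoning model that contains label flipping, but we have proved matching upper bounds only for label flipping with Gaussian records.

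## References

[1] McMahan B, Moore E, Ramage D, et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] Dwork C, McSherry F, Nissim K, Smith A. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[3] Blanchard P, El Mhamdi E M, Guerraoui R, Stainer J. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.

[4] Nguyen T D, Rieger P, Chen H, et al. FLAME: taming backdoors in federated learning. USENIX Security, 2022.

[5] Adaptive Byzantine-robust differentially private federated learning (AByzDPFL). In Chinese, with English abstract.

[6] Ndaoud M. Sharp optimal recovery in the two component Gaussian mixture model. Ann Statist, 2022.

[7] Cai T T, Chakraborty A, Vuursteen L. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.

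[8] Auddy A, Peng X, Paul S. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

[9] Barnes L P, Chen W N, Özgür A. Fisher information under local differential privacy. IEEE J Sel Areas Inf Theory, 2020.

[10] Ghosh A, Chung J, Yin D, Ramchandran K. An efficient framework for clustered federated learning. NeurIPS, 2020.

[11] Andreina S, Marson G A, Möllering H, Karame G. BaFFLe: backdoor detection via feedback-based federated learning. ICDCS, 2021.

[12] Gao C, Ma Z, Zhang A Y, Zhou H H. Achieving optimal misclassification proportion in stochastic block models. J Mach Learn Res, 2017.

[13] Cheu A, Smith A, Ullman J. Manipulation attacks in local differential privacy. IEEE S&P, 2021.

[14] Allouah Y, Guerraoui R, Gupta N, Pinot R, Stephan J. On the privacy-robustness-utility trilemma in distributed learning. ICML, 2023.

[15] Ng J K C, Berrett T B, Yu Y. Federated differential privacy with batch contamination. arXiv:2611.23551.

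[16] Xiang M, Ioannidis S, Yeh E, Joe-Wong C, Su L. Optimal Byzantine-resilient federated learning with user-level differential privacy. arXiv:2611.10898.

[17] McGregor A, Mironov I, Pitassi T, et al. The limits of two-party differential privacy. FOCS, 2010.

[18] Chakrabarti A, Regev O. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J Comput, 2012.

[19] Hadar U, Liu J, Polyanskiy Y, Shayevitz O. Communication complexity of estimating correlations. STOC, 2019.

[20] Nakamura S, Tsuji H. The functional volume product under heat flow. arXiv:2401.00427.

[21] Courtade T A, Fathi M, Mikulincer D. Stochastic proof of the sharp symmetrized Talagrand inequality. C R Math, 2024.

[22] Bun M, Steinke T. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[23] Stam A J. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Inf Control, 1959.

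[24] Laurent B, Massart P. Adaptive estimation of a quadratic functional by model selection. Ann Statist, 2000.

[25] Efroimovich S Y. Information contained in a sequence of observations. Probl Inf Transm, 1979.
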